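\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Sharp Condition for the Convergence of\\ Hard Thresholding with Varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted hard thresholding for a differentiable convex objective under a sparsity constraint, with a diagonal weight matrix that may change at every iteration. Akta\c{s} and P{\i}nar proved that for one fixed matrix the iterates converge whenever they have a limit point, and left the case of several matrices unresolved. We determine exactly how ill conditioned varying weights may be. Let the coordinatewise step sizes at iteration $k$ lie in $[\alpha_k,\beta_k]$, with $(\beta_k)$ bounded. For any sparsity level of at least two, all bounded runs converge if and only if $(\beta_0+\dots+\beta_k)/(\alpha_0+\dots+\alpha_k)$ is bounded. Thus all but a small positive fraction of the matrices may be arbitrarily ill conditioned, whereas condition numbers tending to infinity, however slowly, can destroy convergence. Under the same condition bounded runs have finite length and satisfy an optimal rate in the objective. The Kurdyka--\L{}ojasiewicz property is not assumed. The results apply to cyclic and random weights, line search, safeguarded Newton steps and varying Bregman kernels.
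\end{abstract}

\noindent\textbf{Key words.} Sparse optimization, iterative hard thresholding, variable metric, condition number, finite length, Bregman distance.

\section{Introduction}
Many problems in signal recovery and statistics ask for a good fit to data that uses only a few variables. A standard example is to find a sparse vector $x$ for which $\|Ax-b\|^2$ is small. Such problems take the form
\begin{equation}\label{eq:model}
\min_x\ f(x)\qquad\text{s.t.}\quad \|x\|_0\le s,
\end{equation}
where $1\le s\le n$ and $\|x\|_0$ counts the nonzero entries of $x$. Throughout the paper, $f:\R^n\to\R$ is convex and continuously differentiable.

Akta\c{s} and P{\i}nar \cite{AP} introduced Iterative Weighted Hard Thresholding (IWHT) for \eqref{eq:model}. It is the projected gradient method in the norm of a diagonal matrix $D$. Their main convergence theorem says that an IWHT sequence with a limit point converges. Their experiments, however, favor a cyclic variant (CIWHT) that alternates between several matrices. Their proof shows that the $D$-distance to the limit point eventually decreases, and they point out that this argument is not available for CIWHT.

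Our aim is to find the exact range of varying weights for which convergence of the whole sequence survives. Suppose that the diagonal entries of $D_k^{-1}$, which are the step sizes of the individual coordinates, lie in $[\alpha_k,\beta_k]$. We show that the deciding condition is
\begin{equation}\label{eq:AC}
\sup_{k\ge0}\ \frac{\beta_0+\dots+\beta_k}{\alpha_0+\dots+\alpha_k}<\infty .
\end{equation}
It imposes no relation between consecutive matrices and no bound on their condition numbers. It also permits arbitrarily long stretches without a single well conditioned step. Convergence of CIWHT follows from the special case of constant $\alpha_k$ and $\beta_k$.

\subsection{Related Work}
Iterative hard thresholding (IHT) was developed in \cite{BD}, and its stationarity theory for \eqref{eq:model} in \cite{BE}. Local convergence of projection methods on finite unions of convex sets was studied in \cite{DT}. For convex $f$, Alcantara and Lee \cite{AL} proved that IHT converges if the iteration map is single-valued at a limit point, and that convergent runs have objective rate $o(1/k)$. They also proved convergence of an extrapolated variant under a Kurdyka--\L{}ojasiewicz (K\L) condition. The result closest to ours is \cite[Theorem 4.8]{AP}, recalled as Theorem~\ref{thm:AP} below. It is accompanied by an eventual $O(1/k)$ rate \cite[Corollary 4.10]{AP}.

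Varying metrics are usually handled in one of two ways. For convex problems, quasi-Fej\'er arguments apply when the changes of the metric, or its deviations from multiples of a fixed metric, satisfy a summability condition \cite{CV,BPr,Salzo}. This excludes alternation between two nonproportional matrices. Alternatively, the K\L{} property gives finite length for uniformly bounded metrics \cite{ABS}, and more generally under a step-by-step bound on the ratio of the extreme eigenvalues \cite{FGP}. Smooth convex functions need not have the K\L{} property \cite{BDLM}, and \eqref{eq:AC} implies no step-by-step bound.

Finite length without the K\L{} property is known for steepest descent curves and self-contracted sequences \cite{MP,DDDL}, which include the proximal gradient iterates of convex problems in a fixed metric \cite{BoD}. Siegel and Wojtowytsch \cite{SW} used finite length to describe the decay of the objective along convex gradient flows. Our geometric estimate builds on the mean width argument of Manselli and Pucci \cite{MP}. Its recursion on thin directions is similar in spirit to the recursion on dimension in nested convex body chasing \cite{Bansal}. Our counterexample uses oscillating sublevel sets, a theme of \cite{BP}.

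\subsection{Notation}
We write $C_s=\{x\in\R^n:\|x\|_0\le s\}$. The Euclidean projection $\mathcal P_{C_s}$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily. For $S\subseteq\{1,\dots,n\}$, the subspace of vectors vanishing outside $S$ is $\R^S$, and $\nabla_Sf(x)$ is the orthogonal projection of $\nabla f(x)$ onto $\R^S$. The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, with $\dist(x,\emptyset)=\infty$, and $\|x\|_D^2=x^TDx$. A sequence has \emph{finite length} if $\sum_k\|x_{k+1}-x_k\|<\infty$.

\subsection{Contributions and Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:prelim} recalls the weighted thresholding step and introduces conditioning on average.
\item Section~\ref{sec:geometry} proves a geometric inequality that takes the place of monotonicity of distances.
\item Section~\ref{sec:conv} shows that \eqref{eq:AC} is sufficient for convergence with finite length, and gives an optimal rate (Theorem~\ref{thm:main} and Proposition~\ref{prop:rate}).
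\item Section~\ref{sec:nec} shows that \eqref{eq:AC} is necessary, even for coercive $C^\infty$ objectives (Theorem~\ref{thm:nec}).
\item Section~\ref{sec:alg} treats CIWHT, line search, Newton steps and random weights.
\end{itemize}
Varying Bregman kernels are covered in Appendix~\ref{ap:bregman}.

\section{Preliminaries}\label{sec:prelim}
We first collect the notions from \cite{AP} that we need.

\begin{definition}
Given a diagonal matrix $H\succeq0$, the function $f$ is \emph{$H$-smooth} if $f(y)\le f(x)+\nabla f(x)^T(y-x)+\frac12\|y-x\|_H^2$ for all $x,y$.
\end{definition}

\begin{definition}
For a diagonal matrix $D\succ0$, the weighted thresholding map is
\[
\T_D(x)=D^{-1/2}\mathcal P_{C_s}\big(D^{1/2}x-D^{-1/2}\nabla f(x)\big)
=\argmin_{z\in C_s}\ \nabla f(x)^T(z-x)+\tfrac12\|z-x\|_D^2 .
\]
A point $x$ is \emph{$D$-stationary} if $x\in\T_D(x)$.
\end{definition}

\begin{lemma}[{\cite[Lemma 4.3]{AP}}]\label{lem:safe}
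Let $f$ be $H$-smooth and $H\preceq(1-2\sigma)D$ with $\sigma>0$. If $x\in C_s$ and $z\in\T_D(x)$, then $f(z)\le f(x)-\sigma\|z-x\|_D^2$.
\end{lemma}
\begin{proof}
Comparing $z$ with $x$ gives $\nabla f(x)^T(z-x)\le-\frac12\|z-x\|_D^2$. Insert this into the definition of $H$-smoothness.
\end{proof}

The theorem that we extend is the following. It is not used in our proofs.

\begin{theorem}[{\cite[Theorem 4.8]{AP}}]\label{thm:AP}
Let $f$ be $H$-smooth, $D\succ H$, $x_0\in C_s$ and $x_{k+1}\in\T_D(x_k)$. If $(x_k)$ has a limit point, then it converges.
\end{theorem}

From now on, $(\alpha_k)$ and $(\beta_k)$ denote sequences with
\begin{equation}\label{eq:bounds}
0<\alpha_k\le\beta_k\le\bar\beta<\infty\qquad(k\ge0).
\end{equation}
The upper bound $\bar\beta$ corresponds to the usual restriction of step sizes by a smoothness constant.

\begin{definition}\label{def:avg}
The bounds $(\alpha_k,\beta_k)$ are \emph{well conditioned on average along} a set $\I\subseteq\{0,1,\dots\}$ if there is $\kappa\ge1$ such that
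\begin{equation}\label{eq:ACI}
\sum_{j\in\I,\ j<k}\beta_j\ \le\ \kappa\sum_{j\in\I,\ j<k}\alpha_j\qquad\text{for all }k .
\end{equation}
\end{definition}

For $\I=\{0,1,\dots\}$ this is \eqref{eq:AC}. If $\sup_k\beta_k/\alpha_k<\infty$, it holds along every set.

\section{Distances to Convex Sets Along a Path}\label{sec:geometry}
Consider a polygonal path, and for each vertex a convex set that contains all later vertices. We need to bound the sum of the distances from the vertices to these sets. The bound may involve the length of the path, provided its coefficient can be made arbitrarily small. We prove a matrix version first, because it is suited to induction on the dimension.

\begin{lemma}\label{lem:trace}
For every integer $d\ge0$ and every $\epsilon\in(0,1]$ there is a constant $M_d(\epsilon)\ge1$ with the following property. Let $y_k,u_k\in\R^d$ and $b_k,c_k\in\R$ for $k=1,\dots,N$, with $\|u_k\|\le1$, and put
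\[
P_{jk}=\langle y_j,u_k\rangle+b_j-c_k .
\]
If $P_{kk}\ge0$ for all $k$ and $P_{jk}\le0$ for all $j>k$, then
\[
\tr P\le\epsilon\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+M_d(\epsilon)\max_{j,k}P_{jk}.
\]
\end{lemma}

\begin{proof}
For an interval $J=\{p,\dots,q\}$, set
\[
\tau(J)=\sum_{k\in J}P_{kk},\qquad \ell(J)=\sum_{k=p}^{q-1}\|y_{k+1}-y_k\|,\qquad G(J)=\max_{j,k\in J}P_{jk}\ge0 .
\]
Write $\ell$ and $G$ for the values on $\{1,\dots,N\}$. If $d=0$, then $\tr P=P_{1N}+\sum_{k<N}P_{k+1,k}\le G$, so $M_0=1$ works.

Let $d\ge1$, $M'=M_{d-1}(\epsilon/2)$ and $\eta=\epsilon/(6(M'+1))$. Call $J$ \emph{flat} if the points $u_k$, $k\in J$, all lie within distance $\eta$ of one affine hyperplane. Singletons are flat.

\emph{Step 1: flat intervals.} Let $J=\{p,\dots,q\}$ be flat. There are a unit vector $e$ and $\theta\in\R$ such that $w_k=\langle u_k,e\rangle-\theta$ satisfies $|w_k|\le\eta$ on $J$. Put $\xi_j=\langle y_j,e\rangle$ and $t_j=\ell(\{p,\dots,j\})$. Let primes on vectors denote projections onto $e^\perp$. For $j,k\in J$ define
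\begin{align*}
\widetilde P_{jk}&=P_{jk}-w_k(\xi_j-\xi_k)-\eta(t_j-t_k)\\
&=\langle y_j',u_k'\rangle+(b_j+\theta\xi_j-\eta t_j)-(c_k-w_k\xi_k-\eta t_k).
\end{align*}
The diagonal is unchanged. Since $|\xi_j-\xi_k|\le|t_j-t_k|$, we have $\widetilde P_{jk}\le P_{jk}\le0$ for $j>k$, and $\widetilde P_{jk}\le G(J)+2\eta\ell(J)$ for all $j,k\in J$. The induction hypothesis in $e^\perp$ gives
\begin{equation}\label{eq:flat}
\tau(J)\le(\epsilon/2+2\eta M')\,\ell(J)+M'G(J).
\end{equation}

\emph{Step 2: a partition.} Split $\{1,\dots,N\}$ into intervals from left to right. Each interval is the shortest nonflat one that starts at the first unused index. If there is none, the remaining indices form a final flat interval. A nonflat interval of the partition becomes flat when its last index is deleted. Hence every interval of the partition satisfies \eqref{eq:flat} with one extra $G(J)$ on the right.

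Call an interval of the partition \emph{active} if it is nonflat and $G(J)>\eta\ell(J)$. Summing over the partition, and using $\epsilon/2+2\eta M'+\eta(M'+1)\le\epsilon$, we get
\begin{equation}\label{eq:partition}
\tr P\le\epsilon\ell+(M'+1)\Big(G+\sum_{J\text{ active}}G(J)\Big).
\end{equation}

\emph{Step 3: active intervals.} On $U=\conv\{u_1,\dots,u_N\}$ define $a_j(u)=\langle y_j,u\rangle+b_j$ and
\[
\varphi_{N+1}(u)=\min\Big\{\sum_k\mu_kc_k:\ \mu\ge0,\ \sum_k\mu_k=1,\ \sum_k\mu_ku_k=u\Big\},\qquad
\varphi_j=\max\{a_j,\varphi_{j+1}\}.
\]
These are bounded convex functions with $\varphi_1\ge\dots\ge\varphi_{N+1}$. For a minimizing $\mu$ we have $a_j(u)-\varphi_{N+1}(u)=\sum_k\mu_kP_{jk}\le G$. Since $U$ lies in the unit ball,
\begin{equation}\label{eq:total}
\int_U(\varphi_1-\varphi_{N+1})\,du\le2^dG .
\end{equation}

Let $J=\{p,\dots,q\}$ be active, and choose $j,l\in J$ with $P_{jl}=G(J)$. The function $\psi=a_j-\varphi_{q+1}$ is concave, and $\psi\le\varphi_p-\varphi_{q+1}$. Let $k\in J$. We have $\varphi_{N+1}(u_k)\le c_k$, and $a_i(u_k)\le c_k$ for $i>q$. Therefore $\psi(u_k)\ge P_{jk}$. Moreover,
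\[
P_{jk}=P_{kk}+(P_{jl}-P_{kl})+\langle y_j-y_k,u_k-u_l\rangle\ge-2\ell(J)\ge-2G(J)/\eta .
\]
Thus $\psi(u_l)\ge G(J)$, and $\psi\ge-2G(J)/\eta$ on $U_J=\conv\{u_k:k\in J\}$. By concavity,
\[
\psi\ge\big(1-\tfrac\eta6-\tfrac13\big)G(J)\ge\tfrac12G(J)\qquad\text{on }\ \big(1-\tfrac\eta6\big)u_l+\tfrac\eta6U_J\subseteq U .
\]
Because $J$ is not flat, every proper affine subspace is at distance more than $\eta$ from some $u_k$ with $k\in J$. Choosing vertices one at a time produces a simplex in $U_J$ of volume at least $\eta^d/d!$. Hence
\[
\int_U(\varphi_p-\varphi_{q+1})\,du\ge\frac{(\eta^2/6)^d}{2\,d!}\,G(J).
\]
The active intervals are disjoint, so \eqref{eq:total} gives $\sum_{J\text{ active}}G(J)\le2\,d!\,(12/\eta^2)^dG$. By \eqref{eq:partition}, we may take $M_d(\epsilon)=(M'+1)\big(1+2\,d!\,(12/\eta^2)^d\big)$.
\end{proof}

\begin{corollary}\label{cor:geom}
Let $K_1,\dots,K_N\subseteq\R^n$ be closed convex sets that all contain a nonempty set $Z$. Let $y_1,\dots,y_N\in\R^n$ satisfy $y_j\in K_k$ whenever $j>k$. Then, for every $\epsilon\in(0,1]$,
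\[
\sum_{k=1}^N\dist(y_k,K_k)\le\epsilon\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+M_n(\epsilon)\max_k\dist(y_k,Z).
\]
\end{corollary}
\begin{proof}
Let $p_k$ be the projection of $y_k$ onto $K_k$. Put $u_k=(y_k-p_k)/\|y_k-p_k\|$, or $u_k=0$ if $y_k=p_k$. Then $\langle z-p_k,u_k\rangle\le0$ for all $z\in K_k$. The matrix $P_{jk}=\langle y_j-p_k,u_k\rangle$ therefore has $P_{kk}=\dist(y_k,K_k)$ and $P_{jk}\le0$ for $j>k$. Also $P_{jk}\le\langle y_j-z,u_k\rangle\le\|y_j-z\|$ for every $z\in Z$. Now apply Lemma~\ref{lem:trace}.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:conv}
We analyze Algorithm~\ref{alg:v}. The weights, and their bounds, may be chosen adaptively or by an adversary.

\begin{algorithm}[ht]
\caption{Variable Iterative Weighted Hard Thresholding (VIWHT)}\label{alg:v}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in C_s$, $\sigma>0$, bounds $(\alpha_k,\beta_k)$ as in \eqref{eq:bounds}
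\FOR{$k=0,1,\dots$}
\STATE Choose a diagonal $D_k$ with $\alpha_kI\preceq D_k^{-1}\preceq\beta_kI$ and $z_k\in\T_{D_k}(x_k)$ such that\\ \qquad $f(z_k)\le f(x_k)-\sigma\|z_k-x_k\|_{D_k}^2$
\STATE Choose $x_{k+1}\in C_s$ such that $f(x_{k+1})\le f(z_k)-(\sigma/\beta_k)\|x_{k+1}-z_k\|^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:safe}, the test in line 3 holds automatically for safe weights. Otherwise it can be enforced by a line search, and we make no smoothness assumption beyond this test. Line 4 is an optional correction, since $x_{k+1}=z_k$ is always allowed. IWHT is the case $D_k=D\succ H$ and $x_{k+1}=z_k$.

For each $k$ we fix a set $S_k$ with $|S_k|=s$ and $x_k\in\R^{S_k}$.

\subsection{Subsequential Convergence}
The decrease of the objective controls the step through $\beta_k$, and the restricted gradient through $\alpha_k$.

\begin{lemma}\label{lem:descent}
With $c=\sigma/2$, every VIWHT sequence satisfies
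\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge c\,\max\Big\{\frac{\|x_{k+1}-x_k\|^2}{\beta_k},\ \alpha_k\|\nabla_{S_k}f(x_k)\|^2\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Since $D_k\succeq I/\beta_k$, the left side is at least $(\sigma/\beta_k)(\|z_k-x_k\|^2+\|x_{k+1}-z_k\|^2)$. This gives the first bound.

For the second, put $S=S_k$, $\hat x=D_k^{1/2}x_k$, $g=D_k^{-1/2}\nabla f(x_k)$ and $d=D_k^{1/2}(z_k-x_k)$. Let $Q$ be the set of $s$ indices kept by the projection. Then $d_i=-g_i$ for $i\in Q$, and $d_i=-\hat x_i$ otherwise. Take a bijection $\pi:S\setminus Q\to Q\setminus S$. For $i\in S\setminus Q$ we have $\hat x_{\pi(i)}=0$, so the thresholding rule gives $|\hat x_i-g_i|\le|g_{\pi(i)}|=|d_{\pi(i)}|$. Hence $g_i^2\le2d_i^2+2d_{\pi(i)}^2$. Summing over $S$ yields
\[
\alpha_k\|\nabla_Sf(x_k)\|^2\le\sum_{i\in S}g_i^2\le2\|d\|^2\le\frac2\sigma\big(f(x_k)-f(x_{k+1})\big).\qedhere
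\]
\end{proof}

\begin{lemma}\label{lem:stat}
If $x_k\to\bar x$ and $D_k\to D$ along a common subsequence, then $\bar x$ is $D$-stationary.
\end{lemma}
\begin{proof}
The values $f(x_k)$ decrease to $f(\bar x)$, and $D_k\succeq I/\bar\beta$. Hence $z_k-x_k\to0$ and $D\succ0$. Since $\mathcal P_{C_s}$ has a closed graph, we can pass to the limit in $z_k\in\T_{D_k}(x_k)$.
\end{proof}

\subsection{Convergence of the Point Sequence}
The next proposition uses the algorithm only through \eqref{eq:descent}. A single step may be almost orthogonal to the gradient, so we do not estimate steps one by one. We group them into blocks of geometrically growing duration. The smallest restricted gradient in a block, together with the decrease of $f$ in the next block, forces one iterate to be far from a later sublevel set. Corollary~\ref{cor:geom} limits the sum of these distances.

Write $t_k=\beta_0+\dots+\beta_k$.

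\begin{proposition}\label{prop:abstract}
Let $x_k\in\R^{S_k}$ be a sequence for which $f(x_k)$ is nonincreasing. Put $f_\infty=\lim_kf(x_k)$ and $Z_S=\{z\in\R^S:f(z)\le f_\infty\}$. Let $V\subseteq\R^n$ and $\I=\{k:x_k\in V\}$. Suppose that \eqref{eq:ACI} holds, that \eqref{eq:descent} holds for some $c>0$ and all $k\in\I$, and that either
\begin{enumerate}
\item[(I)] $V$ is a bounded neighborhood of a limit point $\bar x$ of $(x_k)$, or
\item[(II)] $V=\R^n$, and $Z_S\ne\emptyset$ for every $S$ that occurs infinitely often among the $S_k$.
\end{enumerate}
Then
\begin{equation}\label{eq:concl}
\sum_k\|x_{k+1}-x_k\|<\infty,\qquad
\sum_k\beta_k\sqrt{\frac{f(x_k)-f_\infty}{t_k}}<\infty,\qquad
t_k\big(f(x_k)-f_\infty\big)\to0 .
\end{equation}
If $t_k\to\infty$, then $\lim_kx_k$ minimizes $f$ over one of the subspaces $\R^{S_k}$.
\end{proposition}

\begin{proof}
In both cases $f_\infty$ is finite. In case (I), fix $r>0$ such that $V$ contains the ball of radius $2r$ about $\bar x$. Let
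\[
A_k=\sum_{j\in\I,\ j<k}\alpha_j,\qquad B_k=\sum_{j\in\I,\ j<k}\beta_j,\qquad\text{so that}\quad A_k\le B_k\le\kappa A_k .
\]

Suppose first that $(B_k)$ is bounded. Then \eqref{eq:descent} and the Cauchy--Schwarz inequality give $\sum_{k\in\I}\|x_{k+1}-x_k\|<\infty$. In case (I), pick an index at which the iterate is within $r$ of $\bar x$ and the tail of this series is less than $r$. From then on the sequence cannot leave $V$. So in both cases $\I$ contains all large indices, $(t_k)$ is bounded, and \eqref{eq:concl} follows. We may therefore assume that $B_k\to\infty$, and hence that $A_k\to\infty$.

\emph{Step 1: blocks.} For $m\ge0$ let
\[
T_m=4^m\bar\beta,\qquad k_m=\min\{k:A_k\ge T_m\},\qquad I_m=\I\cap[k_m,k_{m+1}).
\]
Since $\alpha_k\le\bar\beta$, we have $T_m\le A_{k_m}\le2T_m$. Thus
\begin{equation}\label{eq:clocks}
\sum_{k\in I_m}\alpha_k\ge T_m,\qquad \sum_{k\in I_m}\beta_k\le B_{k_{m+1}}\le8\kappa T_m .
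\end{equation}
Define $\Gamma=\sqrt{8\kappa}$ and
\[
\lambda_m=\sqrt{T_m\big(f(x_{k_m})-f(x_{k_{m+1}})\big)/c}\,.
\]
By \eqref{eq:descent}, \eqref{eq:clocks} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:blocklength}
\sum_{k\in I_m}\|x_{k+1}-x_k\|\le\Gamma\lambda_m .
\end{equation}
Let $i_m\in I_m$ minimize $\|\nabla_{S_k}f(x_k)\|$ over $I_m$, and put $y_m=x_{i_m}$ and $R_m=S_{i_m}$. Again by \eqref{eq:descent} and \eqref{eq:clocks},
\begin{equation}\label{eq:anchor}
\|\nabla_{R_m}f(y_m)\|\le\lambda_m/T_m .
\end{equation}
Our goal is to show that $\sum_m\lambda_m<\infty$.

\emph{Step 2: distance to the limiting level.} Put $e_m=\dist(y_m,Z_{R_m})$. We claim that
\begin{equation}\label{eq:em}
e_m/(1+\|y_m\|)\to0 .
\end{equation}
Every subsequence has a further subsequence on which $R_m=S$ is constant and one of the following holds.
\begin{itemize}
\item $y_m\to y$. Then $y\in Z_S$, so $e_m\to0$.
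\item $\|y_m\|\to\infty$ and $y_m/\|y_m\|\to v\in\R^S$. This can happen only in case (II), so there is $z\in Z_S$. For $t\ge0$, the points $z+(t/\|y_m\|)(y_m-z)$ tend to $z+tv$. Convexity and $f(y_m)\le f(x_0)$ give $f(z+tv)\le f(z)$. Hence $z+\|y_m\|v\in Z_S$, and $e_m=o(\|y_m\|)$.
\end{itemize}
This proves \eqref{eq:em}. In particular, there is $m_0$ such that $Z_{R_m}\ne\emptyset$ for all $m\ge m_0$.

\emph{Step 3: a recursion between blocks.} For $m\ge m_0$ let
\[
K_m=\{z\in\R^{R_m}:f(z)\le f(x_{k_{m+2}})\}\supseteq Z_{R_m},\qquad \delta_m=\dist(y_m,K_m)\le e_m .
\]
Let $z$ be the projection of $y_m$ onto the closed convex set $K_m$. Using $i_m<k_{m+1}$, convexity on $\R^{R_m}$ and \eqref{eq:anchor}, we get
\[
\frac{c\lambda_{m+1}^2}{4T_m}=f(x_{k_{m+1}})-f(x_{k_{m+2}})\le f(y_m)-f(z)\le\frac{\lambda_m\delta_m}{T_m}.
\]
We now apply the arithmetic--geometric mean inequality, as is done in K\L{} proofs \cite{ABS}:
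\begin{equation}\label{eq:rec}
\lambda_{m+1}\le\tfrac12\lambda_m+\tfrac2c\,\delta_m .
\end{equation}

\emph{Step 4: summing the recursion.} We show that there is a constant $C$ such that
\begin{equation}\label{eq:key}
\Lambda_{p,q}:=\sum_{m=p}^q\lambda_m\le4\lambda_p+C\max_{p\le m<q}e_m
\end{equation}
whenever $m_0\le p<q$ and all integers in $[i_p,i_{q-1})$ belong to $\I$. Summing \eqref{eq:rec} gives
\begin{equation}\label{eq:sumrec}
\Lambda_{p,q}\le2\lambda_p+\frac4c\sum_{m=p}^{q-1}\delta_m .
\end{equation}
Sort the indices $p\le m<q$ into classes according to the set $R_m$ and the parity of $m$. There are at most $\nu=2^{n+1}$ classes. If $m<m'$ lie in the same class, then $i_{m'}\ge k_{m+2}$ and $y_{m'}\in\R^{R_m}$, so $y_{m'}\in K_m$. By \eqref{eq:blocklength} and the assumption on $[i_p,i_{q-1})$, the polygonal path through the points $y_m$ of one class has length at most $\Gamma\Lambda_{p,q}$. Apply Corollary~\ref{cor:geom} to each class, with $Z=Z_{R_m}$, and add the results:
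\[
\sum_{m=p}^{q-1}\delta_m\le\nu\epsilon\Gamma\Lambda_{p,q}+\nu M_n(\epsilon)\max_{p\le m<q}e_m .
\]
Take $\epsilon=\min\{1,c/(8\nu\Gamma)\}$ and substitute into \eqref{eq:sumrec}. This proves \eqref{eq:key} with $C=8\nu M_n(\epsilon)/c$.

\emph{Step 5: summability in case (II).} Here $\I$ contains every index. By \eqref{eq:em}, we can fix $p\ge m_0$ such that $Ce_m\le(1+\|y_m\|)/(2\Gamma)$ for all $m\ge p$. For $p\le m<q$, \eqref{eq:blocklength} gives $\|y_m\|\le\|y_p\|+\Gamma\Lambda_{p,q}$. Then \eqref{eq:key} yields
\[
\Lambda_{p,q}\le8\lambda_p+(1+\|y_p\|)/\Gamma\qquad\text{for all }q>p .
\]

\emph{Step 6: summability in case (I).} The points $y_m$ lie in $V$, so $e_m\to0$ by \eqref{eq:em}. Then $\lambda_m\to0$ by \eqref{eq:rec}. Since $\bar x$ is a limit point, we can choose $p>m_0$ and $k^*\in I_{p-1}$ with
\[
\|x_{k^*}-\bar x\|<r,\qquad \Gamma\Big(\lambda_{p-1}+4\lambda_p+C\sup_{m\ge p}e_m\Big)<r .
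\]
Suppose that the sequence leaves $V$ after $k^*$, and let $l>k^*$ be the first index with $x_l\notin V$. Let $l-1\in I_{q'}$ and $q=\max\{q',p+1\}$. The interval $[i_p,i_{q-1})$ is empty or contained in $[k^*,l)$, so \eqref{eq:key} applies. With \eqref{eq:blocklength} it gives
\[
\|x_l-x_{k^*}\|\le\Gamma(\lambda_{p-1}+\Lambda_{p,q})<r .
\]
Then $x_l\in V$, a contradiction. So $\I$ contains every $k\ge k^*$, and \eqref{eq:key} bounds $\Lambda_{p,q}$ for all $q>p$.

\emph{Step 7: conclusions.} In both cases $\sum_m\lambda_m<\infty$ and $\I$ contains all large indices. Finite length follows from \eqref{eq:blocklength}. Next,
\[
\omega_m:=\sqrt{T_m\big(f(x_{k_m})-f_\infty\big)}=\Big(c\sum_{j\ge m}4^{m-j}\lambda_j^2\Big)^{1/2}\le\sqrt c\,\sum_{j\ge m}2^{m-j}\lambda_j ,
\]
so $\sum_m\omega_m<\infty$. For $k\in I_m$ we have $T_m\le B_{k+1}\le8\kappa T_m$ and $t_k\ge B_{k+1}$. Therefore
\[
\sum_{k\in I_m}\beta_k\sqrt{\frac{f(x_k)-f_\infty}{t_k}}\le8\kappa\,\omega_m,\qquad
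\max_{k\in I_m}B_{k+1}\big(f(x_k)-f_\infty\big)\le8\kappa\,\omega_m^2 .
\]
Since $t_k-B_{k+1}$ is bounded, the rest of \eqref{eq:concl} follows. Finally, let $S$ occur infinitely often among the $R_m$. The limit of $(x_k)$ lies in $\R^S$, and $\nabla_Sf$ vanishes there by \eqref{eq:anchor}. Hence it minimizes $f$ over $\R^S$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(x_k)$ be generated by VIWHT, and assume one of the following.
\begin{enumerate}
\item[(a)] The sequence has a limit point, and for some bounded neighborhood $V$ of it the bounds are well conditioned on average along $\{k:x_k\in V\}$.
\item[(b)] Condition \eqref{eq:AC} holds and the sequence is bounded.
\item[(c)] Condition \eqref{eq:AC} holds and $f$ attains its minimum on each $\R^S$ with $|S|=s$.
\end{enumerate}
Then $(x_k)$ has finite length and converges to a point $\bar x$, and \eqref{eq:concl} holds with $f_\infty=f(\bar x)$. The point $\bar x$ is $D$-stationary for every limit point $D$ of $(D_k)$. If $\sum_k\beta_k=\infty$, then $\bar x$ minimizes $f$ over some $\R^S$ with $|S|=s$.
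\end{theorem}
\begin{proof}
Lemma~\ref{lem:descent} gives \eqref{eq:descent} for all $k$. Assumption (a) is case (I) of Proposition~\ref{prop:abstract}. Assumption (b) implies (a), with $V$ a large ball. Under (c), if $S$ occurs infinitely often among the $S_k$, then a minimizer of $f$ on $\R^S$ belongs to $Z_S$. So case (II) applies. Stationarity follows from Lemma~\ref{lem:stat}.
\end{proof}

For constant weights, (a) asks only for a limit point. Hence Theorem~\ref{thm:main} contains Theorem~\ref{thm:AP}. We do not claim that \eqref{eq:AC} and a limit point alone are enough: if neither boundedness nor attainment is known, the average in (a) has to be taken over the visits to $V$.

\subsection{Convergence Rate}
When $\beta_k$ is constant, \eqref{eq:concl} gives
\begin{equation}\label{eq:rate}
\sum_{k\ge0}\sqrt{\frac{f(x_k)-f(\bar x)}{k+1}}<\infty .
\end{equation}
For a monotone sequence of values, this is stronger than the rates $O(1/k)$ and $o(1/k)$ obtained for a fixed metric in \cite{AP,AL}. For example, it excludes gaps of order $1/(k\log^2k)$. It cannot be improved, even for a fixed weight. The following is a discrete counterpart of the construction for gradient flows in \cite[Lemma 2.7]{SW}.

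\begin{proposition}\label{prop:rate}
Let $\rho_k>0$ be nonincreasing with $\sum_k\sqrt{\rho_k/(k+1)}<\infty$. For $n=s=1$ there are a $\frac12$-smooth convex $f$ and an IWHT sequence with $D=1$ such that $x_k\to0$ and $f(x_k)-f(0)\ge\rho_k$ for all $k$.
\end{proposition}
\begin{proof}
Let $a_j=2\sqrt{\rho_{\lfloor j/2\rfloor}/(j+1)}$ and $d_j=\max_{i\le j}2^{i-j}a_i$. Both sequences are nonincreasing and summable, and $d_{j+1}\ge d_j/2$. Put $x_k=\sum_{j\ge k}d_j$. Define $f'$ by linear interpolation of the values $f'(x_k)=d_k$, with $f'=0$ on $(-\infty,0]$ and $f'=d_0$ on $[x_0,\infty)$. Its slopes $(d_k-d_{k+1})/d_k$ lie in $[0,\frac12]$, and $x_{k+1}=x_k-f'(x_k)$. Finally,
\[
f(x_k)-f(0)\ge\sum_{j\ge k}d_jd_{j+1}\ge\frac12\sum_{j=k}^{2k}a_j^2\ge\rho_k .\qedhere
\]
\end{proof}

\section{Necessity of the Condition on the Weights}\label{sec:nec}
In this section we show that every pair of sequences violating \eqref{eq:AC} admits a bounded run that does not converge. In the example, the sublevel sets tilt alternately up and down as the first coordinate approaches zero. Ill conditioned steps almost freeze the first coordinate while the second follows the tilt.

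\begin{theorem}\label{thm:nec}
Let $2\le s\le n$, and let $(\alpha_k,\beta_k)$ satisfy \eqref{eq:bounds} but not \eqref{eq:AC}. Then there is a coercive convex $f\in C^\infty(\R^n)$ with $\nabla^2f\preceq I/(2\bar\beta)$ for which some VIWHT sequence, with $\sigma=\frac14$ and $x_{k+1}=z_k$, is bounded and does not converge.
\end{theorem}

\begin{proof}
Let $A_k=\sum_{j<k}\alpha_j$ and $B_k=\sum_{j<k}\beta_j$. We have $\limsup_kB_k/A_k=\infty$, and in particular $B_k\to\infty$.

\emph{Step 1: the function.} For $m\ge1$ put $r_m=10^{-m-1}$. Choose successively large integers $N_m$ such that
\begin{equation}\label{eq:w}
A_{N_m}\le\frac{r_m^2}{10}B_{N_m},\qquad
w_m:=\frac{10}{r_mB_{N_m}}\le\frac{r_m^{m+1}}{\bar\beta},\qquad
w_m\le\frac{w_{m-1}}2\ \ (m\ge2).
\end{equation}
Fix $\phi\in C^\infty(\R)$ with $0\le\phi''\le2$, $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$. Write $x=(u,v,\zeta)\in\R\times\R\times\R^{n-2}$ and define
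\[
f(x)=\sum_{m\ge1}w_mr_m\,\phi\Big(\frac u{r_m}-2-(-1)^mv\Big)
+\frac{\phi(-u)+\phi(v-1)+\phi(-v-1)+\|\zeta\|^2}{20\bar\beta}.
\]
The $m$th term of the series is convex and lies between $0$ and $w_m(|u|+|v|)$. For fixed $p\ge1$, its derivatives of order $p$ are uniformly $O(r_m^{m+2-p})$. So $f$ is convex and $C^\infty$. The Hessian of the $m$th term has norm at most $4w_m/r_m\le4r_m/\bar\beta$, and that of the final fraction has norm at most $1/(10\bar\beta)$. Hence $\nabla^2f\preceq I/(2\bar\beta)$. By Lemma~\ref{lem:safe}, every admissible $D_k$ passes the test with $\sigma=\frac14$. The final fraction and the term $m=1$ together make $f$ coercive.

\emph{Step 2: the gradient.} Let $\Omega=\{0<u\le\frac1{10},\ |v|\le1,\ \zeta=0\}$. On $\Omega$ we have $\nabla_\zeta f=0$ and
\[
\partial_uf=\sum_jw_j\theta_j,\qquad \partial_vf=-\sum_j(-1)^jw_jr_j\theta_j,\qquad
\theta_j=\phi'\Big(\frac u{r_j}-2-(-1)^jv\Big)\in[0,1].
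\]
Since $s\ge2$, thresholding discards nothing, and $\T_D(x)=\{x-D^{-1}\nabla f(x)\}$ for $x\in\Omega$. Note that $\theta_j=0$ if $u\le r_j$, and $\theta_j=1$ if $u\ge4r_j$. With \eqref{eq:w}, this gives the following estimates on $\Omega$:
\begin{align}
&0\le\bar\beta\,\partial_uf\le\sum_{j:\,r_j<u}r_j^2\le\frac u{90},\qquad |\partial_vf|\le\frac{\partial_uf}{100};\label{eq:P1}\\
&\partial_uf\ge w_m\qquad\text{if }u\ge4r_m;\label{eq:P2}\\
&\partial_uf\le2w_m\quad\text{and}\quad-(-1)^m\partial_vf\ge\tfrac12w_mr_m\qquad\text{if }4r_m\le u\le10r_m.\label{eq:P3}
\end{align}
We call the part of $\Omega$ described in \eqref{eq:P3} \emph{strip $m$}.

\emph{Step 3: the weights.} Start at $x_0=(\frac1{10},0,0)$ and run stages $m=1,2,\dots$. Stage $m$ has two phases.
\begin{itemize}
\item Phase 1: while $u_k>8r_m$, use $D_k^{-1}=\beta_kI$.
\item Phase 2: while $(-1)^mv_k<\frac12$, use $D_k^{-1}=\Diag(\alpha_k,\beta_k,\dots,\beta_k)$.
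\end{itemize}
We first check that the iterates stay in $\Omega$ as long as every Phase 2 step starts in the strip of its stage. By \eqref{eq:P1}, we have $\frac{89}{90}u_k\le u_{k+1}\le u_k$, and a single step changes $v$ by at most $10^{-3}$. Also by \eqref{eq:P1}, all Phase 1 steps together change $v$ by at most $u_0/100=10^{-3}$. A Phase 2 step in strip $m$ increases $(-1)^mv$ from a value below $\frac12$, so $|v_{k+1}|\le\max\{|v_k|,0.501\}$. Hence $|v_k|\le0.502$ throughout.

We now show by induction on $m$ that stage $m$ ends, that the $\beta_k$ of its steps sum to at most $5/(w_mr_m)$, and that $5r_m\le u_k\le8r_m$ during its Phase 2 and at its end.

Stage $m$ starts with $u>8r_m$. This is clear for $m=1$, and follows from $u\ge5r_{m-1}$ otherwise. By \eqref{eq:P2}, a Phase 1 step lowers $u$ by at least $\beta_kw_m$. So the $\beta_k$ of Phase 1 sum to at most $1/w_m$. Since $B_k\to\infty$, Phase 1 ends, and it does so with $7r_m\le u\le8r_m$.

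Consider an initial run of Phase 2 steps that all start in strip $m$, and let $x_k$ be the resulting iterate. By \eqref{eq:P3}, step $j$ of the run raises $(-1)^mv$ by at least $\beta_jw_mr_m/2$. The total rise is at most $2$, so these $\beta_j$ sum to at most $4/(w_mr_m)$. Adding Phase 1 and the earlier stages gives
\[
B_k\le\sum_{j\le m}\frac5{w_jr_j}\le\frac{10}{w_mr_m}=B_{N_m},
\]
so $k\le N_m$. By \eqref{eq:P3} and \eqref{eq:w}, the run has lowered $u$ by at most $2w_mA_{N_m}\le2r_m$. Thus $u_k\ge5r_m$, and $x_k$ lies in strip $m$ again. It follows that Phase 2 stays in strip $m$ and ends by index $N_m$. This completes the induction.

The sequence remains in $\Omega$, and $(-1)^mv_k\ge\frac12$ at the end of stage $m$. So it is bounded and does not converge.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:nec} together give the announced characterization.

\begin{corollary}\label{cor:iff}
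Let $2\le s\le n$, and let $(\alpha_k,\beta_k)$ satisfy \eqref{eq:bounds}. The following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:AC} holds.
\item For every convex $f\in C^1$, every bounded VIWHT sequence with these bounds has finite length.
\item For every coercive convex $f\in C^\infty$, every VIWHT sequence with these bounds converges.
\end{enumerate}
If $\beta_k$ is constant, these statements hold exactly when $\beta_k/\alpha_k$ is bounded on a set of indices of positive lower density.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(b) shows that 1 implies 2. Coercivity makes the iterates bounded, so 2 implies 3. Theorem~\ref{thm:nec} shows that 3 implies 1.

For constant $\beta_k$, condition \eqref{eq:AC} says that the running means of the numbers $\alpha_j/\beta_j\in(0,1]$ stay above some $\rho>0$. In that case, at least a fraction $\rho/2$ of each initial segment satisfies $\alpha_j/\beta_j\ge\rho/2$. The converse is immediate.
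\end{proof}

For example, with constant $\beta_k$, allowing condition numbers of order $\log\log k$ at every step already permits nonconvergence. In contrast, uniformly well conditioned matrices at one percent of the steps suffice, however ill conditioned the others are. The characterization concerns the bounds. An individual sequence of matrices may still produce convergent iterates when \eqref{eq:AC} fails.

\section{Algorithmic Consequences}\label{sec:alg}
We return to the methods of \cite{AP}. CIWHT cycles through a finite set $\mathcal D$ of diagonal matrices, where for each $D\in\mathcal D$ the function $f$ is $H$-smooth for some $H\prec D$. The implementation in \cite[Section 6.1]{AP}, which builds on \cite{Zhou}, adds two devices based on the test
\begin{equation}\label{eq:test}
f(x^+)\le f(x)-\gamma\|x^+-x\|^2,\qquad\gamma>0\text{ fixed}.
\end{equation}
A line search tries a fixed finite list of multiples of $D$, accepts a trial point that passes \eqref{eq:test}, and otherwise uses $D$ itself. A Newton step on the current support may follow, and is accepted if it passes \eqref{eq:test}.

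\begin{corollary}\label{cor:ciwht}
Let $(x_k)$ be generated with matrices from $\mathcal D$ in any order, with or without the line search and the Newton steps. If $(x_k)$ has a limit point $\bar x$, then it has finite length, converges to $\bar x$, and satisfies \eqref{eq:rate}. The point $\bar x$ is $D$-stationary for every matrix $D$ used infinitely often. For $f(x)=\frac12\|Ax-b\|^2$, the sequence converges for all $A$, $b$ and $x_0\in C_s$.
\end{corollary}
\begin{proof}
Only finitely many matrices occur, so $\alpha_k$ and $\beta_k$ can be taken constant. By Lemma~\ref{lem:safe} and \eqref{eq:test}, the method is an instance of VIWHT for a small enough $\sigma$. Apply Theorem~\ref{thm:main}(a). A least squares objective attains its minimum on every subspace, so Theorem~\ref{thm:main}(c) gives the last claim.
\end{proof}

The safeguarded extrapolation of \cite[Algorithm 1]{AL} also passes a test of the form \eqref{eq:test}. So for convex $f$, the convergence assertion of \cite[Theorem 3.2]{AL} holds without its K\L{} hypothesis. The restarts used in \cite{AP} may increase $f$ and are not covered.

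For random weights, a limit point suffices however heavy the tail of the condition number is.

\begin{corollary}
Let $f$ be $H$-smooth, let $x_0\in C_s$, and let $x_{k+1}\in\T_{D_k}(x_k)$ be selected measurably. Suppose that each diagonal matrix $D_k$ is drawn independently of the past from one distribution, under which $D_k\succeq I/\bar\beta$ and $H\preceq(1-2\sigma)D_k$. Then, almost surely, $(x_k)$ either has no limit point or has finite length.
\end{corollary}
\begin{proof}
Take $\beta_k=\bar\beta$ and $\alpha_k=1/\max_i(D_k)_{ii}\in(0,\bar\beta]$. Let $V$ be a ball of integer radius about the origin. Whether $x_k\in V$ is decided before $D_k$ is drawn. Hence the values of $\alpha_k$ at the successive visits to $V$ are independent and identically distributed with positive mean. If there are only finitely many visits, we complete this list with independent copies. By the strong law of large numbers, \eqref{eq:ACI} holds almost surely along the visits, with a random $\kappa$. This is true simultaneously for the countably many balls $V$, so Theorem~\ref{thm:main}(a) applies to any limit point.
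\end{proof}

\section{Conclusion}
We extended the convergence theorem for weighted hard thresholding from one fixed matrix to varying matrices, and identified the exact limit of this extension for bounded runs. What matters is the ratio of the accumulated largest and smallest step sizes, and the individual condition numbers may be unbounded. As a special case, CIWHT and its line search and Newton variants converge whenever they have a limit point. The constants from Lemma~\ref{lem:trace} grow very quickly with the dimension, and we have not tried to optimize them. We also do not know whether, for steps without corrections, \eqref{eq:AC} and a single limit point already imply convergence.

\appendix
\section{Convergence Results for Varying Bregman Distances}\label{ap:bregman}
For a convex function $h\in C^2(\R^n)$, let $D_h(y,x)=h(y)-h(x)-\nabla h(x)^T(y-x)$. We consider sequences with $x_0\in C_s$ and
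\begin{equation}\label{eq:bpg}
x_{k+1}\in\argmin_{y\in C_s}\ \nabla f(x_k)^T(y-x_k)+D_{h_k}(y,x_k).
\end{equation}
We assume that the kernels $h_k$ are convex and $C^2$, and that $(1-\sigma)h_k-f$ is convex for a fixed $\sigma\in(0,1)$. This is relative smoothness in the sense of \cite{BBT}, with a uniform margin. Separability of $h_k$ makes \eqref{eq:bpg} easy to solve \cite{AP}, but the proof does not need it.

\begin{theorem}
Let $(x_k)$ satisfy \eqref{eq:bpg}. Then $(x_k)$ has finite length in each of the following cases.
\begin{enumerate}
\item We have $\beta_k^{-1}I\preceq\nabla^2h_k\preceq\alpha_k^{-1}I$ on $\R^n$, and one of the assumptions (a), (b), (c) of Theorem~\ref{thm:main} holds. In this case \eqref{eq:concl} holds.
\item The $h_k$ are taken in any order from a finite family of kernels with positive definite Hessians, and $(x_k)$ has a limit point $\bar x$. In this case \eqref{eq:rate} holds.
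\end{enumerate}
\end{theorem}
\begin{proof}
Let $-q_k\le0$ be the optimal value in \eqref{eq:bpg}. The gradient inequality for $(1-\sigma)h_k-f$ gives
\begin{equation}\label{eq:bdesc}
f(x_k)-f(x_{k+1})\ge q_k+\sigma D_{h_k}(x_{k+1},x_k).
\end{equation}

In case 1, the feasible point $y=x_k-\alpha_k\nabla_{S_k}f(x_k)$ shows that $q_k\ge\frac{\alpha_k}2\|\nabla_{S_k}f(x_k)\|^2$. Also $D_{h_k}(x_{k+1},x_k)\ge\|x_{k+1}-x_k\|^2/(2\beta_k)$. So \eqref{eq:descent} holds with $c=\sigma/2$, and Proposition~\ref{prop:abstract} applies as in the proof of Theorem~\ref{thm:main}.

In case 2, let $V$ be the closed unit ball about $\bar x$. Choose $0<\alpha\le\beta$ such that $\beta^{-1}I\preceq\nabla^2h_k\preceq\alpha^{-1}I$ on the ball of radius $2$ about $\bar x$ for all $k$, and such that $\alpha\|\nabla f\|\le1$ on $V$. Let $x_k\in V$. The same trial point, with $\alpha$ in place of $\alpha_k$, lies in the larger ball. It gives $q_k\ge\frac\alpha2\|\nabla_{S_k}f(x_k)\|^2$. Since $D_{h_k}(\cdot,x_k)$ is nondecreasing along rays from $x_k$, we also have
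\[
D_{h_k}(x_{k+1},x_k)\ge\frac{\min\{\|x_{k+1}-x_k\|^2,\,1\}}{2\beta}.
\]
The left side of \eqref{eq:bdesc} tends to zero, so $\|x_{k+1}-x_k\|<1$ for all large $k$ with $x_k\in V$. After discarding finitely many iterates, \eqref{eq:descent} holds at all visits to $V$, with constant bounds $\alpha,\beta$ and $c=\sigma/2$. Case (I) of Proposition~\ref{prop:abstract} completes the proof.
\end{proof}

Condition \eqref{eq:AC} is sharp in case 1, because the sequence of Theorem~\ref{thm:nec} satisfies \eqref{eq:bpg} with $h_k(x)=\frac12x^TD_kx$. The single-kernel result of \cite[Appendix A]{AP} also allows kernels with degenerate curvature, which are not covered here.

\end{document}
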